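# SDSOS Certificates for Even Forms: A Sharp Two-Thirds Power Bound on the Multiplier Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and Majumdar showed that every even positive definite form is $r$-dsos, and hence $r$-sdsos, for some $r$. For a form of degree $2d$ in $n$ variables with condition number $\kappa$, the Powers–Reznick bound gives $r=O(d^2\kappa)$. We show that $r=O(d^2\min\{\kappa,(n\kappa)^{2/3}\})$ suffices for an $r$-sdsos certificate. For each fixed $d\ge2$, this is optimal up to a constant factor, simultaneously in $n\ge 3$ and $\kappa$. The lower bound persists when binomial squares are replaced by arbitrary nonnegative circuit polynomials. The $r$-dsos hierarchy, on the other hand, can require $r$ linear in $\kappa$. As applications, we obtain second order cone bounds with error $O(r^{-3/2})$ for minimization over the simplex and the sphere.

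**Key words.** Sums of binomial squares, Pólya's theorem, degree bounds, second order cone programming, copositive programming, exchangeability.

## 1. Introduction

Given $\varepsilon\in(0,1]$, how large must $r$ be for

$$
\big[(x_1^2-x_2^2-x_3^2)^2+\varepsilon(x_1^2+x_2^2+x_3^2)^2\big]\,(x_1^2+x_2^2+x_3^2)^r \tag{1.1}
$$

to be a sum of squares of binomials? Known bounds for Pólya's theorem show that $r$ of order $1/\varepsilon$ is enough, and for such $r$ even squares of monomials suffice. We will see that the correct order, as $\varepsilon\to0$, is $\varepsilon^{-2/3}$. We will also see that no family of even forms of fixed degree and dimension has a larger exponent.

The question comes from the work of Ahmadi and Majumdar [1], who proposed sums of binomial squares as a cheaper substitute for general sums of squares. Their convergence theorem states that every even positive definite form has a certificate of this kind for some $r$. Its proof uses only squares of monomials, so it does not tell us what the binomials contribute. In this paper we determine that contribution in the worst case.

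### 1.1. Why bound the degree of the multiplier?

**Optimization over the simplex.** Minimizing a form $f$ over the simplex is the same as minimizing the even form $f(x_1^2,\dots,x_n^2)$ over the sphere. A bound on $r$ is therefore a convergence rate for a hierarchy of lower bounds.

**Copositive programming.** When $f$ is quadratic, the certificates above define inner approximations of the copositive cone. A bound on $r$ measures their accuracy.

**Forms that are not even.** Ahmadi and Hall [2] reduce positivity of an arbitrary form to positivity of an even form in twice as many variables. Degree bounds pass through this reduction.

**Organization of the paper.** Section 2 recalls the certificates and the known bounds. Section 3 states our two main theorems. The upper bound is proved in Sections 3.1–3.3 and the lower bounds in Section 3.4. Section 4 returns to the applications above, and Section 5 lists some questions that remain.

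## 2. Review of Pólya-type certificates and known degree bounds

Following [1], a polynomial is *sdsos* if it is a sum of squares $(\lambda x^\beta-\mu x^{\beta'})^2$ with $\lambda,\mu\in\mathbb R$. It is *dsos* if it is a nonnegative combination of the squares $x^{2\beta}$ and $(x^\beta\pm x^{\beta'})^2$. A form $p$ is *$r$-sdsos* (resp. *$r$-dsos*) if $p(x)\|x\|_2^{2r}$ is sdsos (resp. dsos). These conditions can be imposed by second order cone programming (resp. linear programming).

A form $p$ of degree $2d$ is *even* if $p(x)=f(x_1^2,\dots,x_n^2)$ for a form $f$ of degree $d$. With $\Delta=\{t\ge0:\sum_it_i=1\}$, write

$$
f(t)=\sum_{|\alpha|=d}\binom d\alpha f_\alpha t^\alpha,\qquad \|f\|=\max_\alpha|f_\alpha|,\qquad f_{\min}=\min_\Delta f .
$$

If $p$ is positive definite, its *condition number* is $\kappa=\|f\|/f_{\min}\ge1$.

**Theorem 2.1** (Ahmadi and Majumdar [1, Section 3.2]). *Every even positive definite form is $r$-dsos, and hence $r$-sdsos, for some $r$.*

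This is derived from Pólya's theorem [14], which has the following quantitative version.

**Theorem 2.2** (Powers and Reznick [15]). *If $f_{\min}>0$ and $r+d>\binom d2\kappa$, then $(\sum_it_i)^rf(t)$ has positive coefficients. In particular, $p$ is $r$-dsos.*

The corresponding $O(1/r)$ error bounds on the simplex appear in [5, 6]. To our knowledge, no general bound sublinear in $\kappa$ was available for the $r$-sdsos hierarchy. Mai, Magron, Lasserre, and Toh [12] prove rates for constrained hierarchies of bounded factor width, but these rates are inherited from certificates with diagonal Gram matrices. Gouveia, Kovačec, and Saee [9] show that the multiplier never helps a quadratic form become sdsos.

Faster rates are known when arbitrary squares are allowed, at the price of semidefinite blocks that grow with $r$. On the sphere, Fang and Fawzi [8] proved the rate $O(r^{-2})$, and the rate $O(r^{-4})$ has recently been announced in [4]. Those results do not supply binomial squares.

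Our proof borrows three general ideas. The dual of Pólya's hierarchy consists of finite exchangeable sequences, as studied by Diaconis and Freedman [7]. Conditioning a dual solution before rounding it is a standard technique for convex hierarchies; see, e.g., [3]. Finally, the principle that approximately convex functions are close to convex ones goes back to Hyers and Ulam [10], with a midpoint version in [13]. We prove the versions that we need.

## 3. Sharp degree bounds for the r-sdsos hierarchy

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. In this section, the constants in $O(\cdot)$ are also absolute.

**Theorem 3.1.** *An even positive definite form of degree $2d$ in $n$ variables with condition number $\kappa$ is $r$-sdsos for every integer $r\ge0$ with*

$$
r+d\ \ge\ C\,d^2\min\{\kappa,\ (n\kappa)^{2/3}\}.
$$

Call a polynomial *elementary* if it is nonnegative and all of its terms, with at most one exception, are nonnegative multiples of even monomials. Binomial squares are elementary, as are the nonnegative circuit polynomials of [11].

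**Theorem 3.2.** *Let $n\ge3$, $d\ge2$, and $0<\varepsilon\le1$. The even form*

$$
p(x)=\big[(x_1^2-x_2^2-\dots-x_n^2)^2+\varepsilon\|x\|_2^4\big]\,\|x\|_2^{2d-4}
$$

*has condition number $\kappa=1+1/\varepsilon$. If $p(x)\|x\|_2^{2r}$ is a sum of elementary polynomials, and in particular if $p$ is $r$-sdsos, then*

$$
r+d\ \ge\ c\min\{\kappa,\ (n\kappa)^{2/3}\}.
$$

Theorem 3.1 is trivial for $n=1$ or $d=1$, so we assume from now on that $n,d\ge2$.

### 3.1. The dual cone and log-convex sequences

Let $X_1,\dots,X_N$ be exchangeable random variables with values in $\{1,\dots,n\}$. For $|\alpha|\le N$, let $y_\alpha$ be the probability that $(X_1,\dots,X_{|\alpha|})$ equals a given word in which each letter $i$ occurs $\alpha_i$ times. Define a linear functional on polynomials of degree at most $N$ by $L(t^\alpha)=y_\alpha$.

For $|\alpha|<N$ we have $\sum_iy_{\alpha+e_i}=y_\alpha$. Hence $L(g)$ depends only on the restriction of $g$ to $\Delta$.

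**Definition 3.3.** The sequence $X_1,\dots,X_N$ is *log-convex* if $y_\alpha^2\le y_\beta y_{\beta'}$ whenever $\beta+\beta'=2\alpha$ and $|\beta|=|\beta'|=N$.

Conditioned on its first $K$ terms, the rest of a log-convex sequence is log-convex of length $N-K$. Indeed, its word probabilities are $y_{\gamma+\alpha}/y_\gamma$, where $\gamma$ counts the observed letters.

**Lemma 3.4.** *If $L(f)>0$ for every log-convex sequence of length $N=r+d$, then $f(x_1^2,\dots,x_n^2)$ is $r$-sdsos.*

*Proof.* Consider the convex cone generated by the forms $\lambda^2t^\beta-2\lambda\mu t^\alpha+\mu^2t^{\beta'}$, with $\alpha,\beta,\beta'$ as in Definition 3.3. These forms become binomial squares under $t_i=x_i^2$.

If $(\sum_it_i)^rf$ lies outside this cone, some nonzero functional $t^\alpha\mapsto y_\alpha$ is nonnegative on the cone and nonpositive at $(\sum_it_i)^rf$. The first property gives $y_\alpha\ge0$ and $y_\alpha^2\le y_\beta y_{\beta'}$. After scaling so that $\sum\binom N\alpha y_\alpha=1$, we obtain a log-convex sequence with $L(f)\le0$. ∎

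Definition 3.3 only compares exponents of equal degree. Exponents of different degrees can be compared at a small cost.

**Lemma 3.5.** *Consider a log-convex sequence of length $N$. Let $\beta+\beta'=2\alpha$, where $|\beta|=|\alpha|+k=N-J$ and $k,J\ge0$. Then*

$$
y_\alpha^2\le y_\beta\,y_{\beta'}\prod_{j=1}^k\Big(1+\frac{n-1}{J+j}\Big).
$$

*Proof.* We have $y_\alpha=\sum\binom J\rho\binom ks y_{\alpha+\rho+s}$, summed over $|\rho|=J$ and $|s|=k$. The exponent $\alpha+\rho+s$ is the midpoint of $\beta+\rho$ and $\beta'+\rho+2s$, both of degree $N$. Put $\pi(\rho,s)=\binom J\rho/\binom{J+k}{\rho+s}$. Log-convexity and the Cauchy–Schwarz inequality give

$$
y_\alpha^2\le\Big(\sum_{\rho,s}\binom J\rho\binom ks\pi(\rho,s)\,y_{\beta+\rho}\Big)\Big(\sum_{\rho,s}\binom{J+k}{\rho+s}\binom ks\,y_{\beta'+(\rho+s)+s}\Big).
$$

The second factor is part of the expansion of $L\big(t^{\beta'}(\sum t_i)^{J+k}(\sum t_i)^k\big)$, so it is at most $y_{\beta'}$. In the first factor, for each $\rho$,

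$$
\sum_s\binom ks\pi(\rho,s)=\binom{J+k}k^{-1}\sum_{|s|=k}\prod_i\binom{\rho_i+s_i}{s_i}=\binom{J+k}k^{-1}\binom{J+n+k-1}k .
$$

This equals the product in the statement, and $\sum_\rho\binom J\rho y_{\beta+\rho}=y_\beta$. ∎

The case $k=0$ shows that initial segments of log-convex sequences are log-convex. Also, if $|\alpha|\le N/4$ then $J\ge N/2$, and the product is at most $e^{2nk/N}$. Thus, whenever $\alpha\pm v\in\mathbb N^n$ and $|\alpha|\le N/4$,

$$
\sqrt{y_{\alpha+v}\,y_{\alpha-v}}\ \ge\ \Big(1-\frac nN\Big|\sum_iv_i\Big|\Big)y_\alpha . \tag{3.1}
$$

### 3.2. Squares of linear forms

The exponent $3/2$ enters through the following estimate.

**Proposition 3.6.** *Consider a log-convex sequence of length $N\ge2$, and let $m_i=L(t_i)$. For every $a\in\mathbb R^n$,*

$$
L\big((a^Tt)^2\big)\ge-CN^{-3/2}\sum_ia_i^2(1+nm_i).
$$

The proof uses an inequality for exponential generating functions. For a real vector $z$, we write $\bar z=(|z_1|,\dots,|z_n|)$.

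**Lemma 3.7.** *Let $H(u)=\sum y_\alpha u^\alpha/\alpha!$ be any polynomial with nonnegative coefficients. Let $|z_i|<u_i$ and $\theta_i=|z_i|/u_i$ for all $i$. For $s\le\alpha$ in $\mathbb N^n$, put*

$$
\mu(\alpha,s)=\frac{(u-\bar z)^{\alpha-s}\,\bar z^{\,s}}{(\alpha-s)!\,s!},
$$

*and define $v=v(s)$ by $v_i=s_i$ if $z_i\ge0$ and $v_i=-s_i$ otherwise. Then*

$$
H(u+z)H(u-z)\ \ge\ \prod_i(1-\theta_i)\,\Big(\sum_{s\le\alpha}\mu(\alpha,s)\sqrt{y_{\alpha+v}\,y_{\alpha-v}}\Big)^2 .
$$

*Proof.* First take one coordinate, with $z\ge0$. For $0\le s\le j$, set

$$
\mu^+(j,s)=\frac{u^jz^s}{j!\,s!},\qquad
\mu^-(j,s)=\frac{(u-z)^{j-s}}{(j-s)!}\binom js\theta^s(1-\theta)^{j-s+1}.
$$

Then $\mu^+\mu^-=(1-\theta)\mu^2$. The binomial and negative binomial series give

$$
\sum_{j+s=l}\mu^+(j,s)\le\frac{(u+z)^l}{l!},\qquad \sum_{j-s=l}\mu^-(j,s)=\frac{(u-z)^l}{l!}.
$$

In $n$ coordinates, form these weights from $u_i$ and $|z_i|$, interchange them where $z_i<0$, and multiply over $i$. The resulting weights satisfy

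$$
\mu^+\mu^-=\mu^2\prod_i(1-\theta_i),\qquad \sum\mu^\pm(\alpha,s)\,y_{\alpha\pm v}\le H(u\pm z).
$$

The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Proposition 3.6.* Scale $a$ so that $\sum a_i^2(1+nm_i)=n$. Then $\|a\|_2^2\le n$, $\|a\|_1\le n$, and $\sum m_ia_i^2\le1$. We must show that $L((a^Tt)^2)\ge-CnN^{-3/2}$. Put

$$
M=N/48,\qquad B=\sqrt M,\qquad \delta=n/\sqrt M .
$$

Expanding $E(\sum_ja_{X_j})^2\ge0$ gives $L((a^Tt)^2)\ge-1/(N-1)$, which suffices if $\delta\ge1/4$. Assume therefore that $\delta<1/4$. Then $M>16$ and $e^{-2M}\le\delta/4$.

Set $y_\alpha=0$ for $|\alpha|>N$, and let

$$
H(u)=\sum_\alpha y_\alpha\frac{u^\alpha}{\alpha!},\qquad H_\gamma(u)=\partial^\gamma H(u)=\sum_\alpha y_{\gamma+\alpha}\frac{u^\alpha}{\alpha!}.
$$

Since $\sum_iy_{\alpha+e_i}\le y_\alpha$ for all $\alpha$, we have, for $u,u'\ge0$,

$$
\sum_i\partial_iH_\gamma(u)\le H_\gamma(u),\qquad H_\gamma(u+u')\le e^{\|u'\|_\infty}H_\gamma(u). \tag{3.2}
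$$

For $b\in[-B,B]$, let $u(b)=M\mathbf 1+ba$ and $w(b)=M\mathbf 1-ba$. Since $B\|a\|_\infty\le\delta M$, their entries lie in $[M/2,2M]$. Define $h_\gamma(b)=H_\gamma(u(b))$. This function is either identically zero or positive on $[-B,B]$. In the first two steps, fix $\gamma$ with $|\gamma|\le N/8$ and $h=h_\gamma>0$.

*Step 1: an approximate midpoint inequality.* We claim that if $b\pm x\in[-B,B]$ and $h''(b)\le0$, then

$$
h(b+x)\,h(b-x)\ge(1-3\delta)\,h(b)^2. \tag{3.3}
$$

We apply Lemma 3.7 to $H_\gamma$, with $u=u(b)$ and $z=xa$. Here $\|z\|_\infty\le M/4$ and $\sum\theta_i\le2\delta$.

Because $\sum_s\mu(\alpha,s)=u^\alpha/\alpha!$, the numbers $\mu(\alpha,s)y_{\gamma+\alpha}/h(b)$ form a probability distribution on pairs $(\alpha,s)$. Computing the factorial moments of $s$ under this distribution and using (3.2), we find

$$
E\Big(\sum_iv_i\Big)^2=\frac{x^2h''(b)+\sum_i|z_i|\,\partial_iH_\gamma(u)}{h(b)}\le M .
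$$

By Markov's inequality and (3.2),

$$
\Pr(|\alpha|>N/8)\le2^{-6M}\frac{H_\gamma(2u)}{H_\gamma(u)}\le2^{-6M}e^{2M}\le e^{-2M}.
$$

Applying (3.1) to the terms with $|\alpha|\le N/8$, we see that the sum in Lemma 3.7 is at least

$$
h(b)\big(1-n\sqrt M/N-e^{-2M}\big)\ge(1-\delta/2)\,h(b).
$$

Since $(1-2\delta)(1-\delta/2)^2\ge1-3\delta$, this proves (3.3).

*Step 2: comparison with a convex function.* Let $g$ be the affine function that agrees with $h$ at two points $b_0<b_1$ of $[-B,B]$, and let $\lambda=\max_{[b_0,b_1]}h/g$. Suppose that $\lambda>1$. Then the maximum is attained at an interior point $b$. As $h-\lambda g$ has a maximum there, $h''(b)\le0$.

Take $x=\min\{b-b_0,b_1-b\}$. One of $b\pm x$ is an endpoint, so (3.3) gives

$$
(1-3\delta)\lambda^2g(b)^2\le\lambda\,g(b+x)g(b-x)\le\lambda\,g(b)^2 .
$$

Thus $\lambda\le1/(1-3\delta)$ in all cases. Taking the infimum over chords, we see that the convex envelope $\check h$ of $h$ on $[-B,B]$ satisfies $0\le h-\check h\le3\delta h$.

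*Step 3: averaging.* Let $c_\gamma(b)=w(b)^\gamma/\gamma!$. Let $\chi(b)=B^{-1}\cos^2(\pi b/2B)$, a probability density on $[-B,B]$. The weight $\omega=\chi c_\gamma$ and its derivative vanish at $\pm B$, and

$$
\omega''\ge\omega\,(\log\omega)''=-c_\gamma\Big(\frac{\pi^2}{2B^3}+\chi\sum_i\frac{\gamma_ia_i^2}{w_i^2}\Big).
$$

Convexity of $\check h_\gamma$ gives $\int\omega''\check h_\gamma\ge0$. Hence, for $|\gamma|\le N/8$,

$$
\int\chi c_\gamma h_\gamma''=\int\omega''h_\gamma\ge\int\omega''(h_\gamma-\check h_\gamma)\ge-3\delta\int c_\gamma h_\gamma\Big(\frac{\pi^2}{2B^3}+\chi\sum_i\frac{\gamma_ia_i^2}{w_i^2}\Big). \tag{3.4}
$$

For the remaining $\gamma$ we use $h_\gamma''\ge-\|a\|_\infty^2h_\gamma\ge-nh_\gamma$, which follows from (3.2).

Since $u(b)+w(b)=2M\mathbf 1$, Taylor's formula yields, for every $b$,

$$
\sum_\gamma c_\gamma h_\gamma=H(2M\mathbf 1)\le e^{2M},\qquad
\sum_\gamma\gamma_ic_\gamma h_\gamma=w_i\,\partial_iH(2M\mathbf 1)\le w_im_ie^{2M},
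$$

$$
\sum_{|\gamma|>N/8}c_\gamma h_\gamma\le2^{-6M}H(u+2w)\le2^{-6M}e^{4M}\le1,
$$

$$
\sum_\gamma c_\gamma h_\gamma''=a^T\nabla^2H(2M\mathbf 1)\,a=L\big((a^Tt)^2\big)\sum_{j\le N-2}\frac{(2M)^j}{j!}.
$$

Integrate the last identity against $\chi$, and use (3.4) together with $\sum_im_ia_i^2/w_i\le2/M$. We obtain

$$
L\big((a^Tt)^2\big)\sum_{j\le N-2}\frac{(2M)^j}{j!}\ \ge\ -3\delta\,\frac{\pi^2+2}{M}\,e^{2M}-n .
$$

The sum on the left is at least $e^{2M}/2$, by Markov's inequality for a Poisson variable. Therefore

$$
L\big((a^Tt)^2\big)\ge-72\,\delta/M-2ne^{-2M}\ge-CnN^{-3/2}. \qquad ∎
$$

To round near the boundary of the simplex, we need a version in which coordinates with small mean receive a small correction.

**Corollary 3.8.** *Consider a log-convex sequence of length $N\ge n^2$. Let $m=L(t)$ and $\Sigma=L(tt^T)-mm^T$. There is a nonnegative diagonal matrix $D$ such that*

$$
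\Sigma+D\succeq0,\qquad D_{ii}\le Cm_i/N,\qquad \operatorname{Tr}D\le CnN^{-3/2}.
$$

*Proof.* Let $S=\{i:m_i\le N^{-1/2}\}$. Given $a\in\mathbb R^n$, write $a=a'+a''$, with $a'$ supported on $S$ and $a''$ on its complement.

Let $\tau$ be the empirical distribution of the first $K=\lfloor N/2\rfloor$ terms. Let $L'$ be the functional of the remaining terms conditioned on these, and let $m'=L'(t)$. Put $\zeta=a'^T\tau-a^Tm$ and $\tilde a=a''+\zeta\mathbf 1$. The mean and covariance of the multinomial distribution give

$$
\begin{aligned}
E\,L'\big((\tilde a^Tt)^2\big)
&=L\Big(\sum_{|\gamma|=K}\binom K\gamma t^\gamma\big(a''^Tt+a'^T\gamma/K-a^Tm\big)^2\Big)\\
&=a^T\Sigma a+\frac1K\,L\Big(\sum_{i\in S}a_i^2t_i-(a'^Tt)^2\Big)
\ \le\ a^T\Sigma a+\frac2K\sum_{i\in S}m_ia_i^2 .
\end{aligned}
$$

The last step uses $|E\,a'_{X_1}a'_{X_2}|\le E(a'_{X_1})^2$.

On the other hand, Proposition 3.6 gives

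$$
L'\big((\tilde a^Tt)^2\big)\ge-CN^{-3/2}\Big(\sum_{i\notin S}a_i^2(1+nm_i')+n\zeta^2\Big).
$$

We have $Em'=m$ and, by Jensen's inequality, $E\zeta^2\le4\sum m_ia_i^2$. It follows that $a^T(\Sigma+D)a\ge0$ for

$$
D_{ii}=C\big(\min\{m_i/N,\,N^{-3/2}\}+nN^{-3/2}m_i\big).
$$

Since $n\le\sqrt N$, this matrix has the required properties. ∎

### 3.3. Rounding and the upper bound

**Theorem 3.9.** *Let $f$ be a form of degree $d$ that is nonnegative on $\Delta$. Every log-convex sequence of length $N\ge d$ satisfies*

$$
L(f)\ge-C\|f\|\min\Big\{\frac{d^2}N,\ \frac{d^3n}{N^{3/2}}\Big\}.
$$

*Proof.* Assume that $\|f\|=1$. Then $f(t)=\sum F_{i_1\dots i_d}t_{i_1}\cdots t_{i_d}$ for a symmetric tensor $F$ with entries in $[-1,1]$, and $L(f)=E\,F_{X_1\dots X_d}$. Each partial derivative of $f$ of order $j$ is bounded in absolute value by $d^j\max\{1,\|t\|_1\}^d$.

The value of $f$ at the empirical distribution of the whole sequence is nonnegative. It is the average of $F_{X_{j_1}\dots X_{j_d}}$ over all index tuples, and a fraction at most $\binom d2/N$ of these tuples have a repeated index. Hence $L(f)\ge-d^2/N$.

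Put $M=\lfloor N/2\rfloor$. The last inequality proves the theorem if $dn>\sqrt M$, so we assume that

$$
dn\le\sqrt M. \tag{3.5}
$$

Write $\eta=d^3nM^{-3/2}$, and note that $d^4n^2/M^2\le\eta$. Our goal is $L(f)\ge-C\eta$.

Let $\tau$ and $Z$ be the empirical distributions of $X_1,\dots,X_M$ and of $X_{M+1},\dots,X_{2M}$. Write $E'$ for expectation conditioned on the first block. Under this conditioning, the second block is log-convex of length $M$. Let $m,\Sigma,D$ be the objects that Corollary 3.8 associates with it. These are functions of the first block, and $m=E'Z$. Set

$$
W=Z-m,\qquad V=E'WW^T,\qquad \Lambda=\operatorname{Diag}(Z)-ZZ^T\succeq0,\qquad Q=\nabla^2f(m).
$$

From $E'ZZ^T=(1-\frac1M)(\Sigma+mm^T)+\frac1M\operatorname{Diag}(m)$, we get

$$
\Sigma=V-\frac{E'\Lambda}{M-1}\preceq V. \tag{3.6}
$$

*Step 1: moment estimates.* Condition on the unordered pairs $\{X_j,X_{M+j}\}$. This fixes $P=(Z+\tau)/2$. By exchangeability, $Z-\tau$ is then distributed as $M^{-1}\sum_j\sigma_jq_j$, where the $\sigma_j$ are independent uniform signs and each $q_j$ is a difference of two coordinate vectors. Moreover, $\sum_j(q_j)_i^2\le M(Z_i+\tau_i)$.

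The inequality $E\|\sum\sigma_jq_j\|_2^4\le3(\sum\|q_j\|_2^2)^2$, applied to the vectors and to each coordinate, gives

$$
E\|Z-\tau\|_2^4\le\frac{12}{M^2},\qquad
E\big(\sqrt{Z_i}-\sqrt{\tau_i}\big)^4\le E\,\frac{(Z_i-\tau_i)^4}{(Z_i+\tau_i)^2}\le\frac3{M^2}, \tag{3.7}
$$

with $0/0=0$. Since $W=(Z-\tau)-E'(Z-\tau)$ and $P-m=W-(Z-\tau)/2$, we also have

$$
E\|W\|_2^4\le C/M^2,\qquad E\|P-m\|_2^4\le C/M^2. \tag{3.8}
$$

Let $g$ be a partial derivative of $f$ of order $j$. The same conditioning gives $E(\nabla g(P)^T(Z-\tau))^2\le4d^{2j+2}/M$. Replacing $P$ by $m$ changes $\nabla g(P)^T(Z-\tau)$ by at most $d^{j+2}n\|P-m\|_2\|Z-\tau\|_2$. Conditional centering does not increase second moments, so (3.5), (3.7), and (3.8) imply

$$
E\big(\nabla g(m)^TW\big)^2\le E\big(\nabla g(m)^T(Z-\tau)\big)^2\le C\,d^{2j+2}/M. \tag{3.9}
$$

*Step 2: reduction to two moments.* We claim that

$$
L(f)=E\big[f(m)+\tfrac12\operatorname{Tr}(Q\Sigma)\big]+O(\eta). \tag{3.10}
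$$

Let $\tilde f(t)=\sum F_{iii_3\dots i_d}\,t_it_{i_3}\cdots t_{i_d}$. In the average defining $f(Z)$, separate the index tuples with $d$ distinct entries, with $d-1$ distinct entries, and with fewer. This gives

$$
Ef(Z)=L(f)+\frac1M\binom d2\big(L(\tilde f)-L(f)\big)+O(d^4/M^2).
$$

Counting repeated indices also gives $L(\tilde f)-L(f)=E[\tilde f(Z)-f(Z)]+O(d^2/M)$. Furthermore, $\binom d2(\tilde f(Z)-f(Z))=\frac12\operatorname{Tr}(\nabla^2f(Z)\Lambda)$. Hence

$$
L(f)=E\Big[f(Z)-\frac{\operatorname{Tr}(\nabla^2f(Z)\Lambda)}{2(M-1)}\Big]+O(d^4/M^2).
$$

Since $\sum|\Lambda_{ij}|\le2$, replacing $\nabla^2f(Z)$ by $Q$ costs $O(d^3E\|W\|_1/M)=O(\eta)$.

Now expand $f(Z)$ around $m$. The linear term has mean zero, and the quadratic term has mean $\frac12E\operatorname{Tr}(QV)$. For the cubic term, the Cauchy–Schwarz inequality with (3.8) and (3.9) gives

$$
E\Big|\sum_{i,j}W_iW_j\,\nabla\partial_i\partial_jf(m)^TW\Big|
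\le\big(E\|W\|_2^4\big)^{1/2}\Big(\sum_{i,j}E\big(\nabla\partial_i\partial_jf(m)^TW\big)^2\Big)^{1/2}=O(\eta).
$$

The expected remainder is at most $d^4n^2E\|W\|_2^4=O(\eta)$ in absolute value. Together with (3.6), this proves (3.10).

*Step 3: rounding.* Conditionally on the first block, let $G$ be a centered Gaussian vector with covariance $\Sigma+D$. Let $Y_i$ be the point of $[-m_i,m_i]$ nearest to $G_i$. Then

$$
f(m)+\tfrac12Y^TQY\ge-d^4\|Y\|_1^4. \tag{3.11}
$$

If $\|Y\|_1\le1/d$, this follows by Taylor expansion of $\frac12(f(m+Y)+f(m-Y))$, which is nonnegative because $m\pm Y\ge0$. If $\|Y\|_1>1/d$, it follows from $f(m)\ge0$ and $|Y^TQY|\le d^2\|Y\|_1^2$.

By (3.6), (3.8), and $\operatorname{Tr}D\le C/M$,

$$
d^4E\|Y\|_1^4\le d^4n^2E\|G\|_2^4\le3d^4n^2E(\operatorname{Tr}V+\operatorname{Tr}D)^2=O(\eta).
$$

It remains to show that $E\,Y^TQY=E\operatorname{Tr}(Q\Sigma)+O(\eta)$.

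Let $R=G-Y$. If $m_i=0$, then $V_{ii}=D_{ii}=0$ and $R_i=0$. Otherwise, $|R_i|\le\min\{|G_i|,G_i^2/m_i\}$. With $s=V_{ii}+D_{ii}$, this gives

$$
E'R_i^2\le\min\Big\{s,\frac{3s^2}{m_i^2}\Big\}\le\frac{6s^2}{m_i^2+s}\le\frac{12V_{ii}^2}{m_i^2+V_{ii}}+\frac C{M^2}.
$$

Let $Z_i'$ be a conditionally independent copy of $Z_i$. Factoring $Z_i-Z_i'$ as a difference of squares and applying the Cauchy–Schwarz and Minkowski inequalities, we obtain

$$
2V_{ii}=E'(Z_i-Z_i')^2\le16\,\big(E'(\sqrt{Z_i}-\sqrt{\tau_i})^4\big)^{1/2}\,(m_i^2+V_{ii})^{1/2}.
$$

By (3.7), the last two displays imply $ER_i^2\le C/M^2$. Also, by (3.6) and (3.9),

$$
E(QG)_i^2\le E\big(\nabla\partial_if(m)^TW\big)^2+d^4E\operatorname{Tr}D\le Cd^4/M .
$$

Consequently, $E|R^TQG|\le Cd^2nM^{-3/2}$ and $E|R^TQR|\le Cd^2n^2M^{-2}$. Since $|\operatorname{Tr}(QD)|\le Cd^2nM^{-3/2}$, we conclude that

$$
E\,Y^TQY=E\big[G^TQG-2R^TQG+R^TQR\big]=E\operatorname{Tr}(Q\Sigma)+O(\eta).
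$$

Taking expectations in (3.11) and using (3.10) gives $L(f)\ge-C\eta$. ∎

*Proof of Theorem 3.1.* Let $N=r+d$. The form $f-f_{\min}(\sum t_i)^d$ is nonnegative on $\Delta$ and has norm at most $2\|f\|$. By Theorem 3.9, every log-convex sequence of length $N$ satisfies

$$
L(f)\ge f_{\min}-C\|f\|\min\{d^2/N,\ d^3nN^{-3/2}\}. \tag{3.12}
$$

The right-hand side is positive once $N$ exceeds a large constant multiple of either $d^2\kappa$ or $d^2(n\kappa)^{2/3}$. Lemma 3.4 then applies. ∎

### 3.4. Matching lower bounds

We will use the expansion

$$
(a^Tt)^2\Big(\sum_it_i\Big)^{N-2}=\sum_{|\alpha|=N}\binom N\alpha\frac{(a^T\alpha)^2-\sum_ia_i^2\alpha_i}{N(N-1)}\,t^\alpha. \tag{3.13}
$$

The separating functional starts from a probability measure on the zero set of $t_1-t_2-\dots-t_n$, under which $t_3,\dots,t_n$ have size about $N^{-1/2}$. Because exponents are integers, the logarithms of its moments satisfy the convexity inequalities with room to spare. We use that room for a perturbation.

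*Proof of Theorem 3.2.* The form $f$ associated with $p$ has $f_{\min}=\varepsilon$ and $\|f\|=1+\varepsilon$, which gives the value of $\kappa$. With $N=r+d$, it suffices to prove that

$$
\varepsilon\ge c\min\{N^{-1},\ nN^{-3/2}\}. \tag{3.14}
$$

Sums of elementary polynomials are preserved by multiplication by $\|x\|_2^2$ and by setting variables to zero. We may therefore assume that $N$ exceeds a large absolute constant and that $3\le n\le\sqrt N$. Each summand lies between zero and a form of degree $2N$, so it is itself a form of that degree.

*Step 1: the functional.* Set $\lambda_i=\sqrt N/100$ for $i\ge3$, and $\lambda_2=N-\sum_{i\ge3}\lambda_i>0$. For $|\alpha|=N$, write

$$
A_i=\alpha_i+\lambda_i\quad(i\ge2),\qquad A=\sum_{i\ge2}A_i\in[N,2N],\qquad \xi=\frac{2\alpha_1-N}{\sqrt N},
$$

and define

$$
\phi_0(\alpha)=\sum_{i\ge2}\log\Gamma(A_i)-\log\Gamma(A),\qquad
g_i(\alpha)=\mathbf 1_{\{A_i\le\sqrt N/10\}}(1+\cos\xi)+\frac{\xi^2}8 .
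$$

Let $\Psi=c_0N^{-1/2}\sum_{i\ge3}g_i$, where $0<c_0\le1/6400$ will be fixed below. Let $\phi=\phi_0+\Psi$. Define $\mathcal L$ on forms of degree $2N$ by $\mathcal L(x^{2\alpha})=e^{\phi(\alpha)}$, and by zero on the other monomials.

*Step 2: nonnegativity on elementary forms.* We claim that at every lattice point $\alpha$, the function $\phi$ has an affine minorant that agrees with it at $\alpha$.

Let $\alpha+v$ be another lattice point of degree $N$, and put $k=\sum_{i\ge2}v_i=-v_1$. With $\psi_1=(\log\Gamma)''$, the formula

$$
z\psi_1(z)=\int_0^\infty\frac{s/z}{1-e^{-s/z}}\,e^{-s}\,ds
$$

shows that $z\psi_1(z)$ is decreasing and at least $1$ for $z>0$. So at each point of the segment from $\alpha$ to $\alpha+v$, the second derivative of $\phi_0$ in the direction $v$ satisfies

$$
\sum_{i\ge2}v_i^2\psi_1(A_i)-k^2\psi_1(A)\ \ge\ A\psi_1(A)\Big(\sum_{i\ge2}\frac{v_i^2}{A_i}-\frac{k^2}A\Big)\ \ge\ \sum_{i\ge2}\frac{(v_i-kA_i/A)^2}{A_i}.
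$$

Along the segment, $v_iA-kA_i$ is constant and $A$ stays in $[N,2N]$. Taylor's formula therefore gives, with $A_i$ and $A$ now evaluated at $\alpha$,

$$
\phi_0(\alpha+v)-\phi_0(\alpha)-\nabla\phi_0(\alpha)^Tv\ \ge\ \sum_{i\ge3}T_i,\qquad T_i=\frac{(v_i-kA_i/A)^2}{8(A_i+|v_i|)}. \tag{3.15}
$$

Let $h=2v_1/\sqrt N$ be the increment of $\xi$. For $i\ge3$, put

$$
\rho_i=g_i(\alpha+v)-g_i(\alpha)-\big(\xi/4-\mathbf 1_{\{A_i\le\sqrt N/10\}}\sin\xi\big)h .
$$

In view of (3.15), the claim follows once we check that $T_i+c_0N^{-1/2}\rho_i\ge0$.

If $A_i>\sqrt N/10$, then $\rho_i\ge0$. Otherwise, $\rho_i\ge h^2/8-|h|-2$, which is always at least $-4$ and is nonnegative for $|h|\ge10$. This leaves the situation where $A_i\le\sqrt N/10$ and $|h|<10$. There $|k|A_i/A\le1/2$, and we distinguish two cases.

- If $v_i\ne0$, then $|v_i-kA_i/A|\ge|v_i|/2$, because $v_i$ is an integer. Hence $T_i\ge\frac1{32(A_i+1)}\ge\frac1{32\sqrt N}$, while $\rho_i\ge-4$.
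- If $v_i=0$, then $\rho_i\ge-h^2/2$, while $T_i=\frac{k^2A_i}{8A^2}\ge\frac{h^2}{12800\sqrt N}$.

In both cases $c_0\le1/6400$ suffices, and the claim is proved.

Exponentiating, for each $\alpha$ we obtain $\theta>0$ and a positive vector $x_*$ such that $e^{\phi(\beta)}\ge\theta x_*^{2\beta}$ for all $|\beta|=N$, with equality at $\beta=\alpha$. If the exceptional term of an elementary form $q$ is a multiple of $x^{2\alpha}$, it follows that $\mathcal L(q)\ge\theta q(x_*)\ge0$. If that term is absent or not even, $\mathcal L(q)\ge0$ is immediate.

*Step 3: the value at $p(x)\|x\|_2^{2r}$.* Draw $\alpha$ with probability proportional to $\binom N\alpha e^{\phi_0(\alpha)}$. This is a mixture of multinomial distributions in which $t_1=1/2$ and $2(t_2,\dots,t_n)$ is Dirichlet with parameters $\lambda_2,\dots,\lambda_n$. In particular, $\alpha_1$ is binomial with parameters $(N,1/2)$, and $E\alpha_i=\lambda_i/2$ for $i\ge2$.

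By (3.13), the inequality $\mathcal L(p(x)\|x\|_2^{2r})\ge0$ reads

$$
(N-1)\,\varepsilon\,Ee^\Psi\ \ge\ -E\big[(\xi^2-1)e^\Psi\big]. \tag{3.16}
$$

For $i\ge3$, Markov's inequality applied to $\alpha_i$ gives $\Pr(A_i>\sqrt N/10)\le1/18$. Hence

$$
E\big[(\xi^2-1)g_i\big]\le E\big[(\xi^2-1)(1+\cos\xi+\xi^2/8)\big]+\tfrac19 .
$$

By the central limit theorem and Hoeffding's bound $\Pr(|\xi|>s)\le2e^{-s^2/2}$, the right-hand side tends to $-e^{-1/2}+\frac14+\frac19<-\frac15$. It depends only on $N$, so we may assume that it is at most $-\frac15$.

Put $\nu=c_0(n-2)/\sqrt N\le c_0$. We have $E\xi^2=1$, $0\le\Psi\le\nu(2+\xi^2/8)$, and $|e^\Psi-1-\Psi|\le\Psi^2e^\Psi$. The same tail bound now yields

$$
Ee^\Psi\le C,\qquad E\big[(\xi^2-1)e^\Psi\big]\le-\nu/5+C\nu^2,
$$

with $C$ independent of $c_0$. Fix $c_0$ so small that the last expression is at most $-\nu/10$. Then (3.16) gives $\varepsilon\ge c\,nN^{-3/2}$, which proves (3.14). ∎

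Theorems 3.1 and 3.2, with $n=3$ and $d=2$, answer the question about (1.1). The next proposition shows that the improvement depends on the freedom to scale the two monomials in each square.

**Proposition 3.10.** *Let $0<\varepsilon\le1$. The form $(x_1^2-3x_2^2)^2+\varepsilon(x_1^2+x_2^2)^2$ has condition number $\kappa=1+9/\varepsilon$. If it is $r$-dsos, then $r+2\ge c\kappa$.*

*Proof.* Here $\|f\|=9+\varepsilon$ and $f_{\min}=\varepsilon$. As before, we may assume that $N=r+2$ is large. For $0\le j\le N$, put

$$
\xi=\frac{4j-3N}{\sqrt{3N}},\qquad y_j=3^j\big(1+\tfrac15\cos\xi\big).
$$

Then $y_{j+1}\ge2y_j>0$, so $y_{j+k}+y_{j-k}\ge2y_j$. The functional that sends $x_1^{2j}x_2^{2N-2j}$ to $y_j$, and the other monomials to zero, is therefore nonnegative on dsos forms of degree $2N$.

Let $j$ be binomial with parameters $(N,3/4)$. By (3.13),

$$
(N-1)\,\varepsilon\,E\big[1+\tfrac15\cos\xi\big]\ \ge\ -E\Big[\big(3(\xi^2-1)+2\sqrt{3/N}\,\xi\big)\big(1+\tfrac15\cos\xi\big)\Big].
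$$

The right-hand side tends to $\frac35e^{-1/2}>0$, so $N\varepsilon\ge c$. ∎

## 4. Applications

### 4.1. Optimization over the simplex and copositive programming

For a form $f$ of degree $d$, let $f^{(r)}$ be the supremum of the numbers $\gamma$ for which $f(x_1^2,\dots,x_n^2)-\gamma\|x\|_2^{2d}$ is $r$-sdsos. This is the value of a second order cone program.

**Corollary 4.1.** *With $N=r+d$,*

$$
0\le f_{\min}-f^{(r)}\le C\|f\|\min\{d^2/N,\ d^3nN^{-3/2}\}.
$$

*For fixed $d\ge2$, the largest error over $\|f\|\le1$ has order $\min\{1/N,\ nN^{-3/2}\}$, uniformly in $n\ge3$ and $r\ge0$.*

*Proof.* Inequality (3.12) holds regardless of the sign of $f_{\min}$. Lemma 3.4, applied to $f-\gamma(\sum t_i)^d$, then gives the upper bound. The lower bound is (3.14), for $f=(t_1-t_2-\dots-t_n)^2(\sum t_i)^{d-2}$. ∎

For example, let $Q$ be a copositive $n\times n$ matrix with entries in $[-1,1]$, and let $J$ be the matrix of all ones. For $r\ge1$, the even quartic associated with $Q+\epsilon J$ is $r$-sdsos as soon as $\epsilon\ge C\min\{1/r,\ nr^{-3/2}\}$. For $n\ge3$, this order cannot be reduced.

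### 4.2. Minimizing arbitrary forms on the sphere

A positive definite form that is not even may fail to be $r$-sdsos for every $r$ [1, Section 3.2]. The substitution of Ahmadi and Hall [2] avoids this obstacle, and our rate survives it.

Let $p$ be any form of degree $2d$, with minimum $p^*$ on the unit sphere. With squares of vectors taken entrywise, let $p^{(r)}$ be the supremum of $\gamma-\epsilon$ over the pairs $(\gamma,\epsilon)$ for which

$$
p(v^2-w^2)-\gamma\|v^2-w^2\|_2^{2d}+\epsilon\Big(\sum_i(v_i^4+w_i^4)\Big)^d \tag{4.1}
$$

is $r$-sdsos in $(v,w)$. This is again a second order cone program.

**Corollary 4.2.** *There is a constant $C_p$ such that $0\le p^*-p^{(r)}\le C_p\,r^{-3/2}$ for all sufficiently large $r$.*

*Proof.* Take $v^2$ and $w^2$ to be the positive and negative parts of a unit vector $x$. Then (4.1) equals $p(x)-\gamma+\epsilon$, so $p^{(r)}\le p^*$.

Conversely, let $\gamma=p^*$ and $0<\epsilon\le1$. The form (4.1) is even, has coefficients bounded in terms of $p$, and is at least $\epsilon(2n)^{-d}$ on the unit sphere. Its condition number is thus at most $C_p'/\epsilon$, for a constant $C_p'$ depending on $p$. By Theorem 3.1, it is $r$-sdsos for $\epsilon=C_pr^{-3/2}$ when $C_p$ and $r$ are large enough. ∎

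## 5. Conclusions

For even positive definite forms of fixed degree at least four in $n\ge3$ variables, the worst-case degree of an $r$-sdsos certificate has order $\min\{\kappa,(n\kappa)^{2/3}\}$. Binomial squares therefore improve on the order of the Powers–Reznick bound exactly when $\kappa$ is large compared with $n^2$. With the same multiplier, nonnegative circuit polynomials give no further gain in the worst case, and dsos certificates remain linear in $\kappa$.

We have not optimized the absolute constants, and we do not claim that the factor $d^2$ in Theorem 3.1 is sharp. It would also be interesting to find the corresponding exponent for sums of squares with at most $k$ terms each, for fixed $k\ge3$.
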